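# What Bayes' Stochastic Dominance Can and Cannot Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** One prior Bayes-dominates another if, after every common sample, its forecast of the next draw is first-order stochastically larger. We study what this order implies for finitely supported priors when no likelihood ratio structure is assumed. If outcomes may be perturbed, its closure is ordinary dominance of the reduced lotteries. A weakly continuous preference that respects it must therefore satisfy the reduction axiom. On a fixed set of $M\ge3$ outcomes, we determine exactly which continuous functions of a tail probability, which undiscounted sequential search problems, and which geometrically discounted one-armed bandits the order ranks. For example, with $M\ge 3$ equally spaced outcomes it orders Gittins indices if and only if the discount factor is at most $1/M$.

## 1 Introduction

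A decision-maker who samples from an unknown distribution cares about more than the law of the next draw. For this reason Bikhchandani, Segal and Sharma (1992), henceforth BSS, compare priors by *Bayes' first-order stochastic dominance*, under which one forecast must dominate the other after every common sample.¹ They propose the order for search and bandit problems. Their search results, however, carry a second hypothesis, which makes a higher observation predict higher future observations. This paper asks how much survives without that hypothesis.

An example shows that something is lost. A buyer pays 1 for each price quote, and the possible prices are 0, 4 and 5. The price distribution is one of

$$X_1=(\tfrac12,\tfrac12,0),\qquad X_2=(\tfrac12,0,\tfrac12),\qquad X_3=(0,\tfrac12,\tfrac12),$$

which are in increasing stochastic order. The prior $F$ gives them weights $0$, $0.9$ and $0.1$. Under $F$ a quote of 5 is uninformative and a quote of 4 reveals $X_3$. The buyer takes the first quote below 5, at an expected total cost of 2.4.

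Now let $G$ give weight 0.02 to the cheapest distribution $X_1$ and weight 0.98 to $F$. Every posterior of $G$ is at least as optimistic about prices as the corresponding posterior of $F$. After a first quote of 4, the probability of $X_1$ is below $1/4$, so the buyer still stops. He therefore pays 3 on average under $X_1$, and his expected cost rises to 2.412. The lower prices of $X_1$ have made it harder to recognize.

That a high price can be good news has been understood since Rothschild (1974), and known comparison theorems exclude it. They assume two outcomes (Berry and Fristedt (1985)), monotone likelihood ratios (BSS, Lemma 7), or an increasing prior (Bikhchandani and Sharma (1996)). Others treat Dirichlet priors (Clayton and Berry (1985), Yu (2011a)) or exponential families (Yu (2011b)). We know of no earlier result that determines the reach of the order by itself.

We obtain three kinds of answer. First, if outcomes may be perturbed, any two priors whose reduced lotteries are ordered are limits of Bayes-ordered priors. Although the order is meant for agents who do not reduce compound lotteries, a weakly continuous preference can respect it only by reducing them.

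Second, fix the outcomes and consider a continuous function of a tail probability. With two outcomes, every increasing function is ranked. With three or more, only certain power series are ranked at the two extreme tails, and only affine functions at the others.

Third, with at least three outcomes, the order ranks sequential search problems exactly when sampling is so costly that only the highest price could be worth rejecting. It ranks discounted one-armed bandits exactly when the smallest gap between outcomes is worth at least the largest possible future gain from the arm. The sufficiency of these conditions follows from the usual monotonicity argument of dynamic programming (see Müller (1997)). Our contribution is that neither can be relaxed at all.

Section 2 treats the reduction axiom, Section 3 fixed outcomes, and Section 4 search and bandits. Appendix I contains the proofs, and Appendix II the examples on which the lower bounds of Section 4 rest.

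## 2 Bayes' Dominance and the Reduction Axiom

A *simple lottery* $X$ on the outcomes $x_1<\dots<x_M$ yields $x_j$ with probability $X(j)$. Its mean is $m(X)$, and its tails are $S_\ell(X)=\sum_{j\ge\ell}X(j)$ for $2\le\ell\le M$. We write $X\ge Y$ if every tail of $X$ is at least that of $Y$. The $j$th unit vector is $e_j$.

A *compound lottery*, or prior, $F=(X_1,\alpha_1;\dots;X_N,\alpha_N)$ has the reduced lottery $E[F]=\sum\alpha_iX_i$. The prior concentrated at $X$ is $[X]$. For a function $V$ on simple lotteries, put $V(F)=\sum\alpha_iV(X_i)$.

Following BSS, $F\ FOSD_2\ G$ means that $V(F)\ge V(G)$ for every $V$ that is nondecreasing with respect to $\ge$. This holds if and only if $X\sim F$ and $Y\sim G$ can be coupled so that $X\ge Y$ (Kamae, Krengel and O'Brien (1977)).

For a sample $T=(t_1,\dots,t_M)$ of size $|T|=\sum t_j$, let

$$X^T=\prod_jX(j)^{t_j},\qquad Z_F(T)=\sum_i\alpha_iX_i^T .$$

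The posterior $F(T)$ gives $X_i$ the weight $\alpha_iX_i^T/Z_F(T)$.

**Definition 1 (BSS):** Let all simple lotteries of $F$ and $G$ be strictly positive on a common outcome set.² Then $F\succeq_1G$ if $E[F(T)]\ge E[G(T)]$ for all $T$, and $F\succeq_2G$ if $F(T)\ FOSD_2\ G(T)$ for all $T$. The empty sample is included.

The second relation implies the first. One source of ordered pairs will be used repeatedly. If $X$ dominates every lottery of $G$, and $Y$ is dominated by every lottery of $F$, then

$$(1-\epsilon)G+\epsilon[X]\ \succeq_2\ G,\qquad F\ \succeq_2\ (1-\epsilon)F+\epsilon[Y].\tag{2.1}$$

This is because the posteriors have the same form as the priors. When the lotteries are completely ordered, such pairs also meet the sufficient conditions (2.4)–(2.6) of BSS.

Our first tool adds a very good lottery to one prior and a very bad lottery to the other. It develops an idea from Examples A.1 and A.2 of BSS, where every sample favors one of two designated lotteries.

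**Lemma 1:** *Let $F=(1-\epsilon)\hat F+\epsilon[U]$ and $G=(1-\epsilon)\hat G+\epsilon[D]$, with $0<\epsilon<1$ and all lotteries strictly positive. Suppose that $U\ge D$, that $U$ dominates every lottery of $\hat G$, and that every lottery of $\hat F$ dominates $D$. Then, for any sample $T$:*

*(i) if $V$ is nondecreasing and $V(\hat F(T))\ge V(\hat G(T))$, then $V(F(T))\ge V(G(T))$;*

*(ii) if $Z_{\hat F}(T)Z_{\hat G}(T)\le\epsilon^2U^TD^T$, then $F(T)\ FOSD_2\ G(T)$.*

Suppose that $\hat F$ and $\hat G$ live on nearly disjoint sets of outcomes. Every observation then surprises at least one of them. A surprise makes $F$ optimistic or $G$ pessimistic, so the posteriors are ordered however $\hat F$ and $\hat G$ compare. Disjointness can be arranged by moving the outcomes slightly.

**Definition 2:** We write $F_n\to F$ if all outcomes lie in a bounded interval and $V(F_n)\to V(F)$ for every bounded $V$ that is continuous under convergence in distribution. The finite outcome set may depend on $n$.

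**Theorem 1:** *Let $F$ and $G$ be compound lotteries.*

*(i) There exist $F_n\to F$ and $G_n\to G$ with $F_n\succeq_1G_n$ if and only if $E[F]\ge E[G]$.*

*(ii) There exist $F_n\to F$ and $G_n\to G$ with $F_n\succeq_2G_n$ if and only if $F\ FOSD_2\ G$.*

*In both cases $F_n$ and $G_n$ can be given the same support. If the simple lotteries of $F$ and $G$ together are completely ordered by $\ge$, this support can be completely ordered too.*

Call a preference $\succsim$ over compound lotteries with real outcomes *weakly continuous* if $F_n\succsim G_n$, $F_n\to F$ and $G_n\to G$ imply $F\succsim G$. Part (i) gives the following at once.

**Corollary 1:** *For a weakly continuous preference, these statements are equivalent:*

*(i) $F\succsim G$ whenever $F\succeq_1G$;*

*(ii) $F\succsim G$ whenever $E[F]\ge E[G]$.*

*In particular, (i) forces indifference between compound lotteries with the same reduction.*

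This contrasts with the compound dominance axioms of Segal (1990), which do not imply reduction.

Theorem 1 also limits Theorem 3 of BSS, which identifies $\succeq_1$ with $\succeq_2$ on three types of completely ordered families. Take two-outcome priors with $E[F]\ge E[G]$ for which $FOSD_2$ fails. Their approximants show that a complete ordering alone is not enough.

## 3 A Fixed Set of Final Outcomes

Theorem 1 uses many nearby outcomes. From now on the outcomes are fixed. The argument survives when the two priors use different outcomes, and even when they share the lowest one.

**Lemma 2:** *Let $\hat F$ and $\hat G$ be priors in which zero probabilities are allowed. Suppose that $X(M)>0$ for every lottery $X$ of $\hat F$, and that $0<Y(1)<1$ for every lottery $Y$ of $\hat G$. Suppose also that one of the following holds:*

*(a) no outcome is possible under both priors, and $E[\hat F]\ge E[\hat G]$;*

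*(b) only $x_1$ is possible under both, every lottery gives it positive probability, and $E[\hat F(ne_1)]\ge E[\hat G(ne_1)]$ for all $n\ge0$.*

*Then $(\hat F,\hat G)$ is a limit of pairs $F\succeq_1G$ on the same outcomes.*

Say that $V$ is *ranked* if $F\succeq_1G$ implies $V(F)\ge V(G)$. With two outcomes, every nondecreasing function of $S_2$ is ranked, by Theorem 3 of BSS. A third outcome changes this completely.

**Theorem 2:** *Let $M\ge3$ and let $\phi$ be continuous on $[0,1]$. The function $V(X)=\phi(S_\ell(X))$ is ranked if and only if $\phi$ has the following form, with $c_n\ge0$ for all $n\ge1$:*

*(i) for $\ell=2$, $\quad\phi(p)=c_0-\sum_{n\ge1}c_n(1-p)^n$;*

*(ii) for $2<\ell<M$, $\quad\phi(p)=c_0+c_1p$;*

*(iii) for $\ell=M$, $\quad\phi(p)=c_0+\sum_{n\ge1}c_np^n$.*

For instance, the probability that the least of $L\ge2$ draws is at least $x_\ell$ corresponds to $\phi(p)=p^L$. The proof of Lemma 7 in BSS orders this probability for every $\ell$ under monotone likelihood ratios. In general it is ordered only for $\ell=M$.

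Theorem 2 also shows that three outcomes already force ambiguity neutrality in the smooth model of Klibanoff, Marinacci and Mukerji (2005).

**Corollary 2:** *Let $\phi$ be continuous on $\mathbb R$. The function $\phi(m(X))$ is ranked on every set of three outcomes if and only if $\phi$ is affine and nondecreasing.*

## 4 Applications

Consider first undiscounted sequential search for a low price, with or without recall. Each quote costs $c>0$, and at least one must be taken. Let $K(F)$ be the least expected sum of the sampling costs and the price paid.

**Theorem 3:** *Let $M\ge3$. These statements are equivalent:*

*(i) $K(F)\ge K(G)$ whenever $F\succeq_1G$;*

*(ii) $K(F)\ge K(G)$ whenever $F\succeq_2G$ and the two priors are supported on three completely ordered lotteries;*

*(iii) $c\ge x_{M-1}-x_1$.*

Next consider a bandit with one unknown arm and a safe arm that pays $\lambda$. The discount factor is $\delta\in(0,1)$, and the unknown arm yields $y_1,y_2,\dots$. Its value, net of the safe payoff, is

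$$W(F)=\sup_{\tau\ge0}E\sum_{k=1}^{\tau}\delta^{k-1}(y_k-\lambda),$$

where $\tau$ ranges over stopping times. Let $W^1(F)$ be the supremum over $\tau\ge1$, so that $W=\max\{0,W^1\}$. The Gittins index $\Lambda(F)$ is the value of $\lambda$ at which $W^1(F)=0$.

**Theorem 4:** *Let $M\ge3$ and $x_1<\lambda<x_M$. Then $W(F)\ge W(G)$ for all $F\succeq_1G$ if and only if*

$$\frac{\delta}{1-\delta}\,(x_M-\lambda)\le x_{j+1}-x_j,\qquad j=1,\dots,M-1.\tag{4.1}$$

*Moreover:*

*(i) if (4.1) fails for some $j\le M-2$, there are priors $F\succeq_2G$ on three completely ordered lotteries with $W(F)<W(G)$;*

*(ii) if (4.1) fails for $j=M-1$, there are priors $F\succeq_1G$ with $\Lambda(F)<\lambda<\Lambda(G)$.*

In case (i), the arm loses value when prior weight is moved to the best lottery. In case (ii), the dominated arm is worth trying and the dominating arm is not.

**Corollary 3:** *Let there be $M\ge3$ equally spaced outcomes. Then $\Lambda(F)\ge\Lambda(G)$ for all $F\succeq_1G$ if and only if $\delta\le1/M$.*

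These are exactly the discount factors at which discounted sums respect the lexicographic order of outcome streams. With two outcomes no restriction on $\delta$ is needed (Berry and Fristedt (1985)). The critical discount factor thus falls from 1 to $1/3$ when a third equally spaced outcome is added.

The reversals can also be large.

**Theorem 5:** *Let $M\ge3$, and measure outcomes so that $x_1=0$. As $(F,G)$ ranges over the pairs with $F\succeq_1G$:*

*(i) for every $L\ge2$, the ratio $E[\min(y_1,\dots,y_L)\mid G]\,/\,E[\min(y_1,\dots,y_L)\mid F]$ is unbounded;*

*(ii) the supremum of $\Lambda(G)/\Lambda(F)$ lies between $\dfrac{x_{M-1}}{(1-\delta)x_M}$ and $\dfrac1{1-\delta}$.*

Under monotone likelihood ratios, Lemma 7 of BSS bounds the ratio in (i) by one. The upper bound in (ii) uses only the ordering of the prior means. When the two highest outcomes are close, Bayes' dominance therefore guarantees almost nothing more about the index ratio than a comparison of means does.

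## Appendix I: Proofs

**Proof of Lemma 1:** Let $a$ be the posterior weight of the component $[U]$ in $F(T)$, and $b$ that of $[D]$ in $G(T)$. For nondecreasing $V$, put $f=V(\hat F(T))$ and $g=V(\hat G(T))$. Then $V(F(T))-V(G(T))$ equals

$$ab\,(V(U)-V(D))+a(1-b)(V(U)-g)+(1-a)b\,(f-V(D))+(1-a)(1-b)(f-g).$$

The first three terms are nonnegative, which proves (i). Under the hypothesis of (ii), $ab\ge(1-a)(1-b)$. The first and last terms then sum to at least

$$(1-a)(1-b)\,\big[(V(U)-g)+(f-V(D))\big]\ge0.\qquad\blacksquare$$

**Proof of Theorem 1:** Necessity in (i) follows by integrating bounded continuous increasing functions of the outcome. For necessity in (ii), take ordered couplings of $F_n$ and $G_n$. The space of distributions on a compact interval is compact, and $\ge$ is closed. A subsequential limit is therefore an ordered coupling of $F$ and $G$.

For sufficiency, let $F$ and $G$ give weights $\alpha_i$ and $\beta_i$ to distinct lotteries $X_1,\dots,X_N$. Label these so that $X_k\ge X_i$ implies $k\ge i$. Take $n>4N$, and put $\epsilon=2N/n$ and $R=2n+2N+2$. Choose $h>0$ so that $Rh$ is smaller than $1/n$ and than every gap between outcomes. The new outcomes are the $M'=M(R+1)$ points $x_j+rh$, for $r=0,\dots,R$.

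Let $\omega$ be uniform on $\{1,\dots,n\}$ and independent of $y\sim X_i$. Define $X_i^0$, $X_i^-$ and $X_i^+$ as the laws of

$$y+2\omega h,\qquad y+(2\omega+2i)h,\qquad y+(2\omega+2i+1)h .$$

By parity, every $X_i^+$ and every $X_k^-$ have disjoint supports. None of them charges the lowest or the highest new outcome.

Let $u$ be uniform on the new outcomes. Put $\eta=\epsilon^2/(8M')$ and $\zeta=(\epsilon\eta/M')^2$, and define

$$\Psi X=(1-2\eta-\zeta)X+\eta e_1+\eta e_{M'}+\zeta u,$$

$$U=(1-\eta)e_{M'}+\eta u,\qquad D=(1-\eta)e_1+\eta u .$$

Every tail $S$ satisfies $S(U)\ge1-\eta\ge S(\Psi X)\ge\eta\ge S(D)$. Let $\hat F=\sum\alpha_i[\Psi X_i^+]$ and $\hat G=\sum\beta_i[\Psi X_i^-]$, and form $F_n$ and $G_n$ from them as in Lemma 1. Then $F_n\to F$ and $G_n\to G$.

*Nonempty samples.* Let $X$ and $Y$ be lotteries of $\hat F$ and $\hat G$. At an outcome $j$ other than the two extremes,

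$$X(j)Y(j)\le\zeta=\epsilon^2U(j)D(j).$$

At either extreme,

$$X(j)Y(j)\le4\eta^2=\epsilon^2\eta/(2M')\le\epsilon^2U(j)D(j).$$

Hence $Z_{\hat F}(T)Z_{\hat G}(T)\le\epsilon^2U^TD^T$ whenever $|T|\ge1$, and Lemma 1(ii) applies.

*The empty sample in (i).* Adding independent noise preserves dominance, so $\sum\alpha_iX_i^0\ge\sum\beta_iX_i^0$. Also $X_i^+\ge X_i^0$, and $X_i^-$ is within $N/n$ of $X_i^0$ in total variation. Since $S(U)-S(D)=1-\eta$, every tail satisfies

$$S(E[F_n])-S(E[G_n])\ge-N/n+\epsilon(1-\eta)\ge0 .$$

*The empty sample in (ii).* By the labeling, $X_k\ge X_i$ implies $\Psi X_k^+\ge\Psi X_i^-$. An ordered coupling of $F$ and $G$ thus gives one of $\hat F$ and $\hat G$, and Lemma 1(i) applies.

If the $X_i$ are completely ordered, then

$$D\le\Psi X_1^-\le\Psi X_1^+\le\Psi X_2^-\le\dots\le\Psi X_N^+\le U.$$

To obtain a common support, replace the pair by $(1-\epsilon)F_n+\epsilon G_n$ and $\epsilon F_n+(1-\epsilon)G_n$. Both posteriors are mixtures of $F_n(T)$ and $G_n(T)$. The first puts more weight on $F_n(T)$, so dominance is preserved. ∎

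**Proof of Lemma 2:** Fix $\eta>0$ so that $X(M)\ge4\eta$ and $4\eta\le Y(1)\le1-4\eta$ for all lotteries $X$ of $\hat F$ and $Y$ of $\hat G$. Let $u$ be uniform on all outcomes, and put $U=(1-\eta)e_M+\eta u$ and $D=(1-\eta)e_1+\eta u$.

Let $u'=u$ in case (a), and let $u'$ be uniform on $x_2,\dots,x_M$ in case (b). For $0<\zeta\le\eta$, replace each lottery $X$ of either prior by $(1-\zeta)X+\zeta u'$, keeping the same names. All lotteries are now strictly positive, with $X(M)\ge2\eta$ and $Y(1)\ge2\eta$. Given $\epsilon$, form $F$ and $G$ as in Lemma 1, whose hypotheses hold. It suffices to show that $F\succeq_1G$ for all small $\zeta$.

Let $k=|T|$ in case (a) and $k=|T|-t_1$ in case (b). If $k=0$, the replacement has not changed the posterior weights within $\hat F$ or $\hat G$. The assumed dominance therefore persists, and Lemma 1(i) applies to each tail.

Suppose $k\ge1$. We have

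$$Z_{\hat F}(T)Z_{\hat G}(T)\le\zeta^k,\qquad U^TD^T\ge(\eta/M)^{2|T|}.\tag{A.1}$$

In case (a), Lemma 1(ii) applies once $\zeta\le\epsilon^2(\eta/M)^2$.

In case (b), put $\theta=(1-\eta)/(1-4\eta)>1$, and choose $J>0$ with $\epsilon(\eta/M)\theta^J\ge1/\eta$. This choice does not depend on $\zeta$.

If $t_1\ge Jk$, the posterior odds on $D$ are at least $\epsilon(\eta/M)^k\theta^{t_1}\ge1/\eta$. Every tail of $E[G(T)]$ is then at most $2\eta$, while every tail of $E[F(T)]$ is at least $2\eta$.

If $t_1<Jk$, then $|T|\le(J+1)k$. By (A.1), Lemma 1(ii) applies once $\zeta\le\epsilon^2(\eta/M)^{2J+2}$. ∎

**Proof of Theorem 2:** By continuity, a ranked $V$ satisfies $V(\hat F)\ge V(\hat G)$ for every pair in Lemma 2.

(i) Put $\psi(p)=-\phi(1-p)$, so that $V(X)=-\psi(X(1))$. For sufficiency, note that

$$\sum_i\alpha_iX_i(1)^n=\prod_{k=0}^{n-1}E[F(ke_1)](1).$$

If $F\succeq_1G$, each factor is at most the corresponding factor for $G$. Hence $-X(1)^n$ is ranked for every $n$.

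For necessity, take $k\ge1$, $h>0$ and points $p_i=p+ih\in(0,1)$, $i=0,\dots,k$. Let $\mu$ give $p_i$ the probability $2^{1-k}\binom ki$ when $k-i$ is even. Let $\nu$ do the same when $k-i$ is odd. Write $\mu_n$ and $\nu_n$ for their $n$th moments, and $\Delta_h$ for the forward difference operator. Then

$$\sigma_n:=\mu_n-\nu_n=2^{1-k}\Delta_h^k[p^n]\ge0 .$$

The product rule for differences gives

$$\Delta_h^k[p^{n+1}]=p_k\,\Delta_h^k[p^n]+kh\,\Delta_h^{k-1}[p^n].$$

Thus $\sigma_{n+1}\ge p_k\sigma_n$, whereas $\nu_{n+1}\le p_k\nu_n$. It follows that $\mu_n/\nu_n=1+\sigma_n/\nu_n$ is nondecreasing in $n$, that is,

$$\nu_{n+1}/\nu_n\le\mu_{n+1}/\mu_n.\tag{A.2}$$

Let $\hat F$ draw the lottery $qe_1+(1-q)e_M$ with $q\sim\nu$. Let $\hat G$ draw $qe_1+(1-q)e_2$ with $q\sim\mu$. The two sides of (A.2) are their forecast probabilities of $x_1$ after the sample $ne_1$. So Lemma 2(b) applies, and it gives $\Delta_h^k\psi(p)\ge0$. By continuity this holds whenever $0\le p\le p+kh\le1$.

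The rest is Bernstein's classical argument. The polynomials

$$\sum_{k=0}^n\binom nk\Delta_{1/n}^k\psi(0)\,p^k$$

are the Bernstein polynomials of $\psi$, and so converge to it. Their nonconstant coefficients are nonnegative and sum to $\psi(1)-\psi(0)$. A subsequence along which every coefficient converges gives the required series on $[0,1)$. Continuity and monotone convergence extend it to $p=1$.

(ii) Sufficiency is immediate. For necessity, let $\mu$ and $\nu$ be any finitely supported distributions on $(0,1)$ such that the mean of $\mu$ is at least that of $\nu$. Let $\hat F$ draw $(1-q)e_2+qe_M$ with $q\sim\mu$, and let $\hat G$ draw $(1-q)e_1+qe_\ell$ with $q\sim\nu$. Lemma 2(a) gives $\int\phi\,d\mu\ge\int\phi\,d\nu$. Pairs with equal means show that $\phi$ is affine, and point masses show that it is nondecreasing.

(iii) Reversing the order of the outcomes reverses $\succeq_1$ and exchanges $S_M$ with $1-S_2$. The claim follows from (i). ∎

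**Proof of Corollary 2:** Sufficiency is immediate. For necessity, note that $\succeq_1$ depends on the outcomes only through their order. Fix $x_1<x_3$, and let $x_2$ tend to $x_1$ and then to $x_3$. The function $p\mapsto\phi(x_1+p(x_3-x_1))$ is then ranked both as a function of $S_3$ and as a function of $S_2$. By Theorem 2 it is convex, concave and nondecreasing. ∎

For the bandit, identify a stopping rule with the set $\mathcal R$ of finite outcome strings after which the arm is pulled. This set contains every prefix of each of its members. Write $X^v$ for the probability of the string $v$ under $X$. The payoff of the rule is

$$\sum_{v\in\mathcal R}\delta^{|v|}r_F(v),\qquad r_F(v)=\sum_i\alpha_i\,(m(X_i)-\lambda)\,X_i^v .\tag{A.3}$$

The value $W^1$ is the supremum of (A.3) over nonempty $\mathcal R$.

**Lemma A.1:** *On a fixed outcome set, with zero probabilities allowed, $W^1$, $W$, $\Lambda$ and $K$ are continuous in the prior.*

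**Proof of Lemma A.1:** Each $r_F(v)$ is continuous in $F$, and $\sum_{|v|=n}|r_F(v)|\le\max_j|x_j-\lambda|$. So (A.3) is continuous uniformly in $\mathcal R$, and $W^1$ and $W$ are continuous. Since $W^1$ falls at rate at least one in $\lambda$, the index $\Lambda$ is continuous too.

Let $K_n$ be the least search cost when at most $n$ quotes are allowed. It is a minimum of finitely many continuous functions of the prior. Any rule that does as well as accepting the first quote has $E\tau\le1+(x_M-x_1)/c$. Truncating it at $n$ raises its cost by at most $(x_M-x_1)E\tau/n$. Hence $K_n\to K$ uniformly. ∎

**Proof of Theorem 3:** Clearly (i) implies (ii). Example B.1 shows that (ii) implies (iii).

Assume (iii). Continuing costs at least $c+x_1\ge x_{M-1}$, so it is optimal to accept any price below $x_M$. With or without recall,

$$K_{n+1}(F)=c+\sum_{j<M}E[F](j)\,x_j+E[F](M)\min\{x_M,K_n(F(e_M))\}.$$

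The numbers $x_1,\dots,x_{M-1},\min\{x_M,K_n(\cdot)\}$ are in nondecreasing order. If $F\succeq_1G$, then $K_1(F)\ge K_1(G)$ and $F(e_M)\succeq_1G(e_M)$. Induction gives $K_n(F)\ge K_n(G)$ for all $n$, and (i) follows in the limit. ∎

**Proof of Theorem 4:** Examples B.2 and B.3 prove (i) and (ii), and hence the necessity of (4.1).

For sufficiency, use the equation

$$W(F)=\max\Big\{0,\ \sum_jE[F](j)\,\big(x_j-\lambda+\delta W(F(e_j))\big)\Big\}.$$

We have $0\le W\le(x_M-\lambda)/(1-\delta)$. By (4.1), the quantity $x_j+\delta W(G(T+e_j))$ is therefore nondecreasing in $j$.

Let $F\succeq_1G$, and let $d$ be the supremum over $T$ of the positive part of $W(G(T))-W(F(T))$. In the equation for $W(G(T))$, replace first the forecast and then the continuation values by those of $F(T)$. This gives $W(G(T))\le W(F(T))+\delta d$. Hence $d\le\delta d$, and $d=0$. ∎

**Proof of Corollary 3:** If $\delta\le1/M$, then (4.1) holds for every $\lambda\in(x_1,x_M)$. The indices lie in this interval, and $W>0$ exactly when $\lambda<\Lambda$. So the indices are ordered. If $\delta>1/M$, then (4.1) fails at $j=M-1$ for $\lambda$ near $x_1$, and Theorem 4(ii) applies. ∎

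**Proof of Theorem 5:** For $0<q<1$, let

$$F^0=[(1-q)e_1+qe_M],\qquad G^0=(1-q)[e_1]+q[e_{M-1}].$$

For $0<r<1$, replace each lottery $Y$ of $G^0$ by $(1-r)Y+rE[G^0]$. This leaves the reduced lottery unchanged, and observations of $x_1$ only lower the forecast. Lemma 2(b) therefore applies. Letting $r\to0$ shows that $(F^0,G^0)$ is a limit of pairs $F\succeq_1G$.

The expected minimum of $L$ draws is $qx_{M-1}$ under $G^0$ and $q^Lx_M$ under $F^0$. Also

$$\Lambda(F^0)=qx_M,\qquad\Lambda(G^0)=\frac{qx_{M-1}}{1-\delta+\delta q}.$$

Letting $q\to0$ gives (i) and the lower bound in (ii).

For the upper bound, pulling once shows that $\Lambda(F)\ge m(E[F])$. For $\lambda\ge0$, any rule that pulls at least once earns at most $m(E[G])/(1-\delta)-\lambda$ under $G$. Hence $\Lambda(G)\le m(E[G])/(1-\delta)\le\Lambda(F)/(1-\delta)$. ∎

## Appendix II: Examples

Examples B.1 and B.2 are written with zero probabilities. To remove these, mix every lottery with the same small multiple of the uniform lottery. The order of the lotteries is preserved, so (2.1) gives $F\succeq_2G$. The strict reversal is preserved by Lemma A.1.

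**Example B.1 (search):** Suppose $c<x_{M-1}-x_1$. Choose $s\in(0,1)$ with $c/(1-s)<x_{M-1}-x_1$, and let

$$X_1=(1-s)e_1+se_{M-1},\quad X_2=(1-s)e_1+se_M,\quad X_3=(1-s)e_{M-1}+se_M .$$

Then $X_1\le X_2\le X_3$. Put $F=(1-\alpha)[X_2]+\alpha[X_3]$ and $G=(1-\epsilon)F+\epsilon[X_1]$. The rule that accepts the first price below $x_M$ shows that, for small $\alpha>0$,

$$K(F)\le\frac c{1-s}+(1-\alpha)x_1+\alpha x_{M-1}<c+(1-s)x_1+sx_{M-1}=:\pi .$$

Fix such an $\alpha$. Under $G$, a first quote of $x_{M-1}$ leaves only $X_1$ and $X_3$ possible, and only $X_1$ can produce a lower price. For small $\epsilon$, the posterior probability of $X_1$ is below $c/(x_{M-1}-x_1)$, so stopping is optimal. It is also optimal after a first quote of $x_1$.

An optimal rule for $G$ therefore costs $\pi$ under $X_1$. Hence

$$K(G)\ge(1-\epsilon)K(F)+\epsilon\pi>K(F).$$

In the remaining examples, normalize $x_1=0$ and $x_M=1$. Put $\rho=\delta/(1-\delta)$ and $\gamma=x_{j+1}-x_j$, where $j$ is an index at which (4.1) fails. Thus $\gamma<\rho(1-\lambda)$.

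**Example B.2 (bandit, $j\le M-2$):** Fix a strictly positive lottery $B$ with $m(B)<\lambda$. For $0<s\le B(1)$, let

$$Y=(1-s)e_M+se_j,\qquad X=(1-s)e_M+se_{j+1}.$$

Then $B\le Y\le X$. Take $s$ so small that $\gamma<\rho(m(Y)-\lambda)$. Since $m(X)=m(Y)+s\gamma$, this gives

$$\pi:=\frac{m(X)-\lambda}{1-\delta+\delta s}<\frac{m(Y)-\lambda}{1-\delta}.$$

Let $G=\beta[B]+(1-\beta)[Y]$, with $\beta>0$ so small that $W(G)>\pi$. Let $F=(1-\epsilon)G+\epsilon[X]$.

Consider any rule under $F$. Its strings that avoid $x_{j+1}$ form a rule themselves, and they contribute at most $(1-\epsilon)W(G)+\epsilon\pi$ to (A.3). A string $v$ containing $x_{j+1}$ is impossible under $Y$, so

$$r_F(v)\le\epsilon X^v-(1-\epsilon)\beta(\lambda-m(B))B^v .$$

The positive part of the right side is at most $\epsilon X^v$. For each $v$, it vanishes once $\epsilon$ is small. By dominated convergence, these strings contribute at most $o(\epsilon)$, uniformly over rules. Thus, for small $\epsilon$,

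$$W(F)\le(1-\epsilon)W(G)+\epsilon\pi+o(\epsilon)<W(G).$$

**Example B.3 (bandit, $j=M-1$):** It suffices to construct strictly positive lotteries on the three outcomes $0$, $1-\gamma$ and $1$. Any other outcomes can then be given small probabilities common to all lotteries. They carry no information, so dominance is preserved, and Lemma A.1 preserves the reversal.

We choose small positive numbers $s$, $w$ and $\zeta$, in that order, with $s<1-\lambda$. Put

$$R_X=\frac{1-\lambda}{1-\delta+\delta s},\qquad R_Y=\frac{1-\lambda-s\gamma}{1-\delta},\qquad\kappa=(1-\delta\lambda)\frac{R_X+R_Y}2,$$

$$b=\lambda-\kappa w,\qquad a_0=\frac{1-\lambda}{1-s-\lambda},\qquad a=a_0+2s^2 .$$

As $s\to0$,

$$R_Y-R_X=\frac{\rho(1-\lambda)-\gamma}{1-\delta}\,s+O(s^2),\qquad1-\lambda-\kappa\to-\rho(1-\lambda)^2<0.\tag{B.1}$$

Write $P(p,r)=(1-p,\ pr,\ p(1-r))$. The priors are given below, with weights up to normalization.

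| Lottery of $F$ | Weight | Lottery of $G$ | Weight |
|---|---|---|---|
| $B=P(b,\zeta^3)$ | $1$ | $B'=P(b,\zeta)$ | $1$ |
| $X=P(1-s,\zeta^3)$ | $aw$ | $X'=P(1-s,\zeta)$ | $s^2w$ |
| $U=P(1-\zeta,\zeta)$ | $s^2w$ | $Y=P(1-\zeta,s)$ | $w$ |

Under $F$ the main good lottery, $X$, occasionally yields 0 and is then mistaken for the bad lottery. Under $G$ the main good lottery, $Y$, occasionally yields $1-\gamma$, which identifies it.

*Step 1: the indices are reversed.* Set $\zeta=0$ and let $w\to0$. Then $B=B'$ tends to $B_0=(1-\lambda,0,\lambda)$.

Under $G$, use the rule that stops at the first 0. The lottery $X'$ contributes a nonnegative amount, so

$$\liminf_{w\to0}\frac{W^1(G)}w\ge R_Y-\frac{\kappa}{1-\delta\lambda}=\frac{R_Y-R_X}2 .$$

Under $F$, formula (A.3) gives

$$\limsup_{w\to0}\frac{W^1(F)}w\le\sup_{\mathcal R\ne\emptyset}\sum_{v\in\mathcal R}\delta^{|v|}g(v)+\frac{3s^2}{1-\delta},\qquad g(v)=(1-\lambda)X^v-\kappa B_0^v .$$

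We divide the strings into three groups.

- A string containing $1-\gamma$ has $g(v)=0$.
- Among the other strings, those of length $n$ that contain a 0 have total probability at most $ns$ under $X$. Each has $g(v)<0$ once $s$ is small enough. By dominated convergence, these strings contribute at most $o(s)$ in total.
- On the string of $n$ ones, $g=(1-\lambda)(1-s)^n-\kappa\lambda^n$. As $n$ grows, this changes sign at most once, from negative to positive.

A nonempty rule contains a nonempty initial segment of the third group. That group's contribution is therefore at most the larger of its first term, $1-\lambda-\kappa$, and its full discounted sum, $-(R_Y-R_X)/2$.

By (B.1), for small $s$ the bound for $G$ is positive and the bound for $F$ is negative. Fix such an $s$. For all small $w$ we have $W^1(F)<0<W^1(G)$. By Lemma A.1 this persists for small $\zeta>0$. Hence $\Lambda(F)<\lambda<\Lambda(G)$.

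It remains to prove $F\succeq_1G$. Take $\zeta$ so small that $\zeta\le s$ and $(1-\zeta)^2/(1-s)\ge1+s$. Then

$$U\ge X\ge B\ge B',\qquad U\ge Y\ge X'\ge B',\qquad X\ge X' .$$

For a sample $T=(t_1,t_2,t_3)$, put $z=wX^T/B^T=wX'^T/B'^T$. Choose $n_0$, depending only on the fixed $s$ and $\lambda$, so that $(s^4/a)(1+s)^{n_0}\ge1$.

*Step 2: samples with $t_2\ge1$ or $t_3\ge n_0$.* Divide the posterior odds on $U$ under $F$ by the posterior odds on $Y$ under $G$. The quotient is

$$s^2\,\frac{1+s^2z}{1+az}\cdot\frac{U^TB'^T}{Y^TB^T}\ \ge\ \frac{s^4}a\,(s\zeta)^{-t_2}(1+s)^{t_3}.$$

This is at least one provided $\zeta\le s^3/a$. So $F(T)$ gives $U$ at least the weight that $G(T)$ gives $Y$.

The odds of $X$ against $B$ are $az$, and those of $X'$ against $B'$ are $s^2z\le az$. The forecast of $F(T)$ conditional on $\{B,X\}$ therefore dominates that of $G(T)$ conditional on $\{B',X'\}$. Since $U$ dominates all six lotteries, $E[F(T)]\ge E[G(T)]$.

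*Step 3: samples with $t_2=0$ and $t_3<n_0$.* Let $S$ be either tail, and put $d=S(X')-S(B')>0$. The ratio $(S(Y)-S(B'))/d$ equals $1$ for $S_3$ and $(1-\zeta-b)/(1-s-b)$ for $S_2$. Both are at most $a_0$, because $b<\lambda$.

We have $Y(1)\le X'(1)$ and $Y(3)=X'(3)$, so $Y^T\le X'^T$. Hence

$$S(E[G(T)])\le S(B')+(s^2+a_0)\,zd .$$

Deleting $U$ from $F(T)$, and replacing $B$ and $X$ by $B'$ and $X'$, can only lower the forecast. Hence

$$S(E[F(T)])\ge S(B')+\frac a{1+az}\,zd .$$

Since $s<1-b$, we have $z\le wb^{-n_0}$ for every $t_1$ and $\zeta$. For small $w$ it follows that $a/(1+az)\ge a_0+s^2$, and the forecasts are ordered.

Steps 2 and 3 cover all samples, so $F\succeq_1G$.

## References

BERRY, D.A., AND B. FRISTEDT (1985), *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall: London.

BIKHCHANDANI, S., U. SEGAL, AND S. SHARMA (1992), "Stochastic Dominance under Bayesian Learning," *Journal of Economic Theory*, 56, 352–377.

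BIKHCHANDANI, S., AND S. SHARMA (1996), "Optimal Search with Learning," *Journal of Economic Dynamics and Control*, 20, 333–359.

CLAYTON, M.K., AND D.A. BERRY (1985), "Bayesian Nonparametric Bandits," *Annals of Statistics*, 13, 1523–1534.

KAMAE, T., U. KRENGEL, AND G.L. O'BRIEN (1977), "Stochastic Inequalities on Partially Ordered Spaces," *Annals of Probability*, 5, 899–912.

KLIBANOFF, P., M. MARINACCI, AND S. MUKERJI (2005), "A Smooth Model of Decision Making under Ambiguity," *Econometrica*, 73, 1849–1892.

MÜLLER, A. (1997), "How Does the Value Function of a Markov Decision Process Depend on the Transition Probabilities?" *Mathematics of Operations Research*, 22, 872–885.

ROTHSCHILD, M. (1974), "Searching for the Lowest Price When the Distribution of Prices Is Unknown," *Journal of Political Economy*, 82, 689–711.

SEGAL, U. (1990), "Two-Stage Lotteries without the Reduction Axiom," *Econometrica*, 58, 349–377.

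YU, Y. (2011a), "Prior Ordering and Monotonicity in Dirichlet Bandits," arXiv:1101.4903.

YU, Y. (2011b), "Structural Properties of Bayesian Bandits with Exponential Family Distributions," arXiv:1103.3089.

## Footnotes

¹ Results of BSS are numbered as in UCLA Department of Economics Working Paper 581, revised September 1990.

² This is the convention of BSS, and it ensures that every posterior is defined. Lotteries with zero probabilities appear only in illustrations and limits. Every Bayes-ordered pair whose existence a theorem asserts is strictly positive.
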